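# Limits of Uniform Estimation in Null Recurrent Regression with Mixing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Kanaya, Li and Tjøstheim gave uniform rates for kernel estimators with a β-null recurrent regressor and independent errors, and left open the case of α-mixing errors. We study stationary errors that are independent of the regressor, have a sufficiently high moment $p$, and have mixing coefficients $O(k^{-a})$. For random walks with a regular increment density, dependence adds a term of worst-case order $n^{-(\beta-1/p)a/(1+a)+o(1)}$ to the uniform error of kernel averages on windows of width $n^{1-\beta+o(1)}$. The upper bound extends to chains satisfying transition density and occupation bounds. For the same walks, regression functions with two bounded derivatives, and windows of width $o(n^{1-\beta})$, the minimax rate is exactly $(\log n/n^\beta)^{2/5}+n^{-(1-1/p)a/(1+a)}$. Thus, under slow mixing, the Nadaraya–Watson estimator loses a power of $n$ on wide windows. A correction based on iterated trimmed means attains the minimax rate.

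*JEL subject classifications:* C13, C14, C22.

*Keywords:* β-null recurrence, minimax lower bound, nonparametric cointegration, strong mixing, uniform convergence.

## 1 Introduction

This paper asks how much serial dependence in the errors can be tolerated when $m$ is estimated uniformly in the model
$$Y_t=m(X_t)+e_t,\qquad 1\le t\le n,\tag{1.1}$$
where $\{X_t\}$ is null recurrent and independent of $\{e_t\}$. For stationary mixing data there is a well-developed uniform theory; see Hansen (2008). In the β-null recurrent framework of Karlsen and Tjøstheim (2001), Gao, Kanaya, Li and Tjøstheim (2013), henceforth GKLT, state the rate $\sqrt{\log n/(n^\beta L_s(n)h)}$ for kernel averages of independent errors. Their windows have width $n^{1-\beta}$ up to slow variation. Their Remark 3.1 raises the case of α-mixing errors and anticipates that the conditions or the rates may change.

Later work has relaxed independence in other directions. Wang and Chan (2014) and Chan and Wang (2014) treat martingale difference errors. Duffy (2017) treats partial sum regressors and endogenous linear errors whose coefficients satisfy $\sum_k k^{7/6}|\theta_k|<\infty$, at the cost of a factor $\sqrt{\log n}$. These are upper bounds under short memory. For i.i.d. regressors, Efromovich (1999), Yang (2001) and Kulik and Lorek (2011) show that long memory affects the estimation of the level of $m$ but not of its shape. We know of no lower bound in terms of mixing coefficients for a null recurrent regressor.

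Suppose that the errors have $p$ moments and mixing coefficients $O(k^{-a})$, with $a>0$ arbitrary. Our results involve two exponents:
$$\kappa_\beta=\Big(\beta-\frac1p\Big)\frac a{1+a},\qquad \kappa_1=\Big(1-\frac1p\Big)\frac a{1+a}.\tag{1.2}$$
The second is the exponent for the sample mean (see Rio, 1995). For the random walks of Definition 2.2 and $p$ large enough, we show that $\kappa_\beta$ governs kernel estimators on wide windows, while $\kappa_1$ governs the best estimator. Moreover, $m$ can be estimated up to an additive constant at the rate $r_n=(\log n/n^\beta)^{2/5}$ for every $a>0$.

For example, take such a walk with finite variance, so that $\beta=1/2$. Let $p>5$, let $m'$ and $m''$ be bounded, and let the window have width $\sqrt n/\log n$. The worst-case uniform rates are as follows.

| Mixing exponent | Nadaraya–Watson | Minimax |
|---|---|---|
| $a>\frac{2p}{3p-10}$ | $r_n$ | $r_n$ |
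| $\frac p{4p-5}\le a<\frac{2p}{3p-10}$ | $n^{-\kappa_{1/2}+o(1)}$ | $r_n$ |
| $a<\frac p{4p-5}$ | $n^{-\kappa_{1/2}+o(1)}$ | $n^{-\kappa_1}$ |

As $p\to\infty$, the two thresholds tend to $2/3$ and $1/4$.

Section 2 describes the regressors and errors. Section 3 gives upper and lower bounds for kernel averages, Section 4 treats regression, and Section 5 concludes. Appendix A collects probability inequalities, and Appendix B contains the proofs.

## 2 Some basic facts about the regressors and errors

Let $\{X_t,t\ge0\}$ be a Markov chain on $\mathbb R$ with transition operator $\mathsf P$ and natural filtration $\{\mathcal F_t\}$. We use β-null recurrence in the sense of Karlsen and Tjøstheim (2001). Let $N(n)$ be the number of regenerations up to time $n$, and let $u(n)=n^\beta L_s(n)$, where $L_s$ is the associated slowly varying function. By their Theorem 3.2, $N(n)/u(n)$ converges in law to a strictly positive variable.

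Sums over $t$ run from $1$ to $n$ unless indicated. We write $f_h(y)=f(y/h)/h$, and "w.p.a.1" means with probability approaching one.

**Definition 2.1.** *Fix $a>0$, $2\le p<\infty$ and $A\ge1$. The class $\mathcal E$ consists of the strictly stationary sequences $\{e_t,t\in\mathbb Z\}$, independent of the chain, such that*
$$\mathsf Ee_t=0,\qquad \mathsf E|e_t|^p\le1,\qquad \alpha(k)\le Ak^{-a}\quad(k\ge1).$$
*Here $\alpha(k)$ is the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over $E\in\sigma(e_t,t\le0)$ and $F\in\sigma(e_t,t\ge k)$.*

**Definition 2.2.** *A regular walk of index $\beta\in(0,1/2]$ is a random walk with $X_0=0$ and the following properties. Its increments have a bounded density $\phi$ with $\phi_*=\inf_{[-1,1]}\phi>0$. The variables $X_n/n^{1-\beta}$ converge in law to a nondegenerate strictly stable law of index $\gamma=1/(1-\beta)$.*

Centered increments with finite variance give $\beta=1/2$. By the local limit theorem, a regular walk is β-null recurrent with $L_s$ constant. By the functional limit theorem,
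$$\max_{t\le n}|X_t|=O_P(n^{1-\beta}).\tag{2.1}$$
The characteristic function $\psi$ of an increment is square integrable, with $|1-\psi(\theta)|\le C|\theta|^\gamma$ and $|\psi(\theta)|\le e^{-c\min(|\theta|^\gamma,1)}$. Fourier inversion therefore gives, for the density $\phi_k$ of $X_k$,
$$\sup_y\phi_k(y)\le Ck^{\beta-1},\qquad \sup_{|y-y'|\le3}|\phi_k(y)-\phi_k(y')|\le Ck^{-2/\gamma}\le C/k.\tag{2.2}$$

We use the following case of Duffy (2016, Theorem 3.1). Let $f$ be the indicator of a bounded interval, and let $h\le1$ satisfy $n^\beta h/\log^2n\to\infty$. Then the process $y\mapsto n^{-\beta}\sum_tf_h(X_t-n^{1-\beta}y)$ converges weakly in $\ell^\infty(\mathbb R)$ to $\mathcal L(y)\int f$. Here $\mathcal L$ is the local time of the limiting stable process at time one. It is bounded and continuous, and $\mathcal L(0)>0$ almost surely.

Let $I_j=[j,j+1)$ for $j\in\mathbb Z$, and let $n_j$ be the number of visits to the cell $I_j$ at times $1,\dots,n$. Duffy's theorem yields
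$$\max_jn_j=O_P(n^\beta),\qquad \max_{|j|\le T_n+1}n_j^{-1}=O_P(n^{-\beta})\quad\text{if }T_n=o(n^{1-\beta}).\tag{2.3}$$

## 3 Main results

We study the kernel average considered by GKLT,
$$\Phi_n(x)=\frac1{N(n)}\sum_tL_h(X_t-x)e_t .$$

**Assumption 1.** (i) The chain is β-null recurrent, with $0<\beta<1$. Its $k$-step transition densities are bounded by $k^{\beta-1}L_0(k)$, where $L_0$ is slowly varying.

(ii) $\sup_x\sum_t1\{|X_t-x|\le h\}=O_P(u(n)h)$.

**Assumption 2.** (i) The kernel $L$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.

(ii) For some $\varepsilon_0\in(0,\beta)$, we have $h=n^{\varepsilon_0-\beta+o(1)}$ and $p>2/\varepsilon_0$.

**Remark 3.1.** Assumption 1 replaces the conditions that GKLT place on the chain, and we do not use their theorems. Part (ii) is an occupation condition of the type in Wang and Chan (2014, Assumption 2.3). By Section 2, every regular walk satisfies Assumption 1 for the bandwidths of Assumption 2.

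**Theorem 3.1.** *Under Assumptions 1 and 2, for every $\delta>0$ and uniformly over $\mathcal E$,*
$$\sup_{|x|\le n}|\Phi_n(x)|=O_P\bigg(\sqrt{\frac{\log n}{u(n)h}}+n^{-\kappa_\beta+\delta}\bigg).\tag{3.1}$$

A single error process shows that the exponent $\kappa_\beta$ cannot be increased.

**Theorem 3.2.** *There is a sequence $\{e_t\}\in\mathcal E$ with the following property. Let $\{X_t\}$ be a regular walk, let $L$ satisfy Assumption 2(i) with $\int L\neq0$, let $0<h\le1$, and let $T_n=n^{1-\beta+o(1)}$. Then, for every $\delta>0$,*
$$\liminf_{n\to\infty}\Pr\Big\{\sup_{|x|\le T_n}|\Phi_n(x)|\ge n^{-\kappa_\beta-\delta}\Big\}\ge\frac12 .$$

**Remark 3.2.** (i) For regular walks, under Assumption 2 with $\int L\ne0$, the GKLT rate holds throughout $\mathcal E$ if
$$a>\frac{\varepsilon_0}{2\beta-\varepsilon_0-2/p}.$$
It fails by a power of $n$ under the reverse strict inequality. The threshold can be below one, so the mixing coefficients need not be summable.

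(ii) The exponent has a simple interpretation. The class $\mathcal E$ permits a run of about $\ell=n^{1/(1+a)}$ equal errors of size $\ell^{a/p}$. Such a run is a fraction $\ell/n$ of the sample, so it moves the sample mean by $n^{-\kappa_1}$. Because the regressor moves slowly, the run supplies a fraction $(\ell/n)^\beta$ of the observations near some point. It moves the kernel average there by $n^{-\kappa_\beta}$.

## 4 Applications to regression estimation

Let $\mathcal M$ be the class of twice differentiable functions with $|m'|\le1$ and $|m''|\le1$. All upper bounds in this section are uniform over $\mathcal M\times\mathcal E$. The Nadaraya–Watson estimator in (1.1) is
$$\hat m(x)=\sum_tK_h(X_t-x)Y_t\Big/\sum_tK_h(X_t-x).$$

**Assumption 3.** (i) The regressor is a regular walk, $p>5/(2\beta)$, and $1\le T_n=o(n^{1-\beta})$.

(ii) The kernel $K$ is a symmetric probability density satisfying Assumption 2(i). Unless stated otherwise, $h=(\log n/n^\beta)^{1/5}$, so that $h^2=r_n$.

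**Theorem 4.1.** *Let Assumption 3 hold, and let $\delta>0$.*

*(i) We have $\sup_{|x|\le T_n}|\hat m(x)-m(x)|=O_P(r_n+n^{-\kappa_\beta+\delta})$.*

*(ii) Suppose also that $T_n=n^{1-\beta+o(1)}$, and take the errors of Theorem 3.2. For every $m$ and every bandwidth $h\le1$, which may depend on the regressors,*
$$\liminf_{n\to\infty}\Pr\Big\{\sup_{|x|\le T_n}|\hat m(x)-m(x)|\ge n^{-\kappa_\beta-\delta}\Big\}\ge\frac12.$$

We now correct $\hat m$ by one constant in each cell. For $b$ divisible by four, let $H_1(z_1,\dots,z_b)$ be the mean of the middle $b/2$ order statistics. Define $H_{i+1}$ on $b^{i+1}$ numbers by applying $H_i$ to $b$ consecutive groups and then applying $H_1$ to the results. This recursion is modelled on the remedian of Rousseeuw and Bassett (1990). One-stage block medians have been used for mixing data by Lerasle and Oliveira (2011) and Lovas and Tukora (2026).

Set $b=4\lceil\exp\sqrt{\log n}\,\rceil$ and $g=\lceil n^{\beta/20}\rceil$. Let $Q$ be the largest integer with $b^{Q+1}\le n^{17\beta/20}$, and put $G=gb^{Q+1}$. Call a cell *active* if $n_j\ge n^\beta/\log n$.

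Let $\hat e_t=Y_t-\hat m(X_t)$. For an active cell $I_j$ with visit times $1\le t_1<t_2<\cdots$, define
$$\hat\theta_j=\operatorname*{median}_{1\le i\le n_j-G}H_{Q+1}\big(\hat e_{t_{i+g}},\hat e_{t_{i+2g}},\dots,\hat e_{t_{i+G}}\big).\tag{4.1}$$
Let $\mathcal A$ be the set of $t\in\{1,\dots,n\}$ for which $X_t$ lies in an active cell. For $x$ in an active cell $I_j$, put
$$\check m(x)=\hat m(x)+\hat\theta_j,\qquad \tilde m(x)=\check m(x)+\frac1{|\mathcal A|}\sum_{t\in\mathcal A}\big(Y_t-\check m(X_t)\big).$$
Undefined quantities are set to zero. The construction uses $\beta$, but not $a$, $p$, $A$ or $\phi$.

**Theorem 4.2.** *Let Assumption 3 hold, and put $\rho_n=r_n+n^{-\kappa_1}$.*

*(i) There is $c>0$ such that, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\bar m}\ \sup_{\mathcal M\times\mathcal E}\Pr\Big\{\sup_{|x|\le T_n}|\bar m(x)-m(x)|\ge c\rho_n\Big\}\ge\frac38 .$$

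*(ii) We have $\sup_{|x|\le T_n}|\tilde m(x)-m(x)|=O_P(\rho_n)$.*

*(iii) For every $a>0$,*
$$\sup_{|x|,|y|\le T_n}\big|\tilde m(x)-\tilde m(y)-m(x)+m(y)\big|=O_P(r_n).$$

**Remark 4.1.** The rate $r_n$ is attainable if and only if $a\ge2\beta p/((5-2\beta)p-5)$. On the windows of Theorem 4.1(ii), the Nadaraya–Watson estimator attains it if $a>2\beta p/(3\beta p-5)$. Below that value it misses the minimax rate by a power of $n$. For instance, if $\beta=1/2$, $p=10$ and $a=1/3$, its worst-case exponent is $1/10$, while the minimax exponent is $1/5$.

Part (iii) resembles the results for i.i.d. regressors cited in Section 1. Those results cover Gaussian long memory, which is not α-mixing. With a random walk regressor, the conclusion fails for such errors when their memory is strong enough.

**Theorem 4.3.** *Let $\{X_t\}$ be a regular walk and $T_n=n^{1-\beta+o(1)}$. Let $\{e_t\}$ be a centered stationary Gaussian sequence, independent of the walk, with spectral density $|\lambda|^{a-1}$ on $[-\pi,\pi]$, where $0<a<1$. Then, for every $\delta>0$ and all estimators $\bar\Delta_n$,*
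$$\liminf_{n\to\infty}\sup_{m\in\mathcal M}\Pr\big\{|\bar\Delta_n-m(T_n)+m(0)|\ge n^{-a/2-\delta}\big\}\ge\tfrac12 .$$

## 5 Conclusions

For regular walks, we have found the mixing exponent below which the GKLT rate fails, and the smaller exponent below which no estimator attains the rate for independent errors. Our lower bounds and the minimax theorem concern random walks, so they cover $\beta\le1/2$. All results are in probability and assume that the errors are independent of the regressor. We have not decided whether the kernel estimator keeps its rate exactly at its threshold.

## Appendix A: Useful probability inequalities

Let $\mathcal G_t=\sigma(e_s,s\le t)$. For $1\le r\le p$, McLeish (1975, Lemma 2.1) gives
$$\|\mathsf E[e_t\mid\mathcal G_{t-k}]\|_r\le6\,\alpha(k)^{1/r-1/p}\|e_t\|_p.\tag{A.1}$$
We also use an elementary coupling bound. If $\{e_t,t\ge k\}$ agrees, outside an event of probability $q$, with a sequence independent of $\mathcal G_0$, then $\alpha(k)\le2q$.

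Let $M$ be a square integrable martingale starting at zero, with quadratic variation $[M]$ and predictable variation $\langle M\rangle$. Bercu and Touati (2008, Theorem 2.1) show that
$$\Pr\{|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le y\}\le2e^{-x^2/(2y)}.\tag{A.2}$$
If the increments are bounded by $c$, Freedman (1975) gives
$$\Pr\{|M_n|\ge x,\ \langle M\rangle_n\le y\}\le2e^{-x^2/(2y+2cx)}.\tag{A.3}$$

Let $z_i\in[0,1]$ be a finite adapted sequence with one-step conditional means $\bar z_i$. Since $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning gives
$$\mathsf E\exp\sum_i(z_i-2\bar z_i)\le1,\qquad \mathsf E\exp\sum_i(\bar z_i/2-z_i)\le1.\tag{A.4}$$

The last tool is a form of the John–Nirenberg inequality (see Garsia, 1973).

**Lemma A.1.** *Let $z_1,\dots,z_n$ be adapted to a filtration $\{\mathcal H_t\}$, with $\mathsf E[\,|z_t+\dots+z_n|\mid\mathcal H_t]\le V$ for all $t$. Then $\Pr\{|\sum_tz_t|>6kV\}\le2^{-k}$ for every integer $k\ge1$.*

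**Proof.** We may assume $V>0$. Let $S_t$ be the partial sums. The hypothesis gives $\mathsf E[|S_n-S_t|\mid\mathcal H_t]\le V$. Hence $|z_t|\le2V$, and $\mathsf E[|S_\tau-S_\sigma|\mid\mathcal H_\sigma]\le2V$ for stopping times $\sigma\le\tau\le n$.

Put $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $|S_t-S_{\tau_i}|\ge4V$. Given the past at $\tau_i$, such a time exists with probability at most $1/2$. Each stage moves $S$ by at most $6V$, so $|S_n|>6kV$ requires $k$ completed stages. ∎

## Appendix B: Proofs of the main results

We first prove five lemmas. A *polynomial family* is a family with at most $n^C$ members. We write $|z|_r=(\sum_{t}|z_t|^r)^{1/r}$. Hölder's inequality gives
$$\sum_{s=t}^n(s-t+1)^{\beta-1}|z_s|\le(1+\log n)\,|z|_{1/\beta}.\tag{B.1}$$
The upper bounds below depend on the errors only through $a$, $p$ and $A$, which gives the stated uniformity.

**Lemma B.1.** *Let Assumption 1(i) hold and $p>2/\beta$. Let $f$ range over a polynomial family with $\int|f|\le C$, and put $w_t=\mathsf Pf(X_{t-1})$.*

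*(i) Let $z$ range over a polynomial family of nonnegative sequences determined by the errors. There is a deterministic $\lambda_n=n^{o(1)}$ such that, w.p.a.1, $\sum_t|w_t|z_t\le\lambda_n|z|_{1/\beta}$ for all $f$ and $z$.*

*(ii) W.p.a.1, $\max_f|\sum_tw_te_t|\le n^{o(1)}(n^{\beta/2}+n^{\beta-\kappa_\beta})$.*

*(iii) If $v_t\in[-1,1]$ are functions of the path of the chain, then $\mathsf E|\sum_tv_te_t|\le C(\sqrt n\log n+n^{1-\kappa_1})$.*

**Proof.** (i) For $s\ge t$,
$$\mathsf E[|w_s|\mid\mathcal F_{t-1}]\le C(s-t+1)^{\beta-1}\max_{k\le n}L_0(k).$$
Condition on the errors. By (B.1), Lemma A.1 applies to $|w_t|z_t$ with $\mathcal H_t=\mathcal F_{t-1}$ and $V=n^{o(1)}|z|_{1/\beta}$. Take $k$ to be a large multiple of $\log n$ and use a union bound.

(ii) Choose $J$ with $2^J\le n^{1/(1+a)}<2^{J+1}$. Put $\zeta_{-1,t}=e_t$ and, for $0\le j\le J$,
$$\zeta_{j,t}=\mathsf E[e_t\mid\mathcal G_{t-2^j}],\qquad \xi_{j,t}=\zeta_{j-1,t}-\zeta_{j,t}.$$
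This is a dyadic version of McLeish's telescoping decomposition. By (A.1), for $1\le r\le p$,
$$e_t=\sum_{j=0}^J\xi_{j,t}+\zeta_{J,t},\qquad \|\xi_{j,t}\|_r+\|\zeta_{j,t}\|_r\le C2^{-ja(1/r-1/p)}.\tag{B.2}$$
Taking $r=1/\beta$ gives $\mathsf E|\zeta_J|_{1/\beta}\le Cn^{\beta-\kappa_\beta}$. Part (i) therefore handles the remainder $\zeta_J$.

Fix $j$, and put
$$B_k=((k-1)2^j,k2^j]\cap\{1,\dots,n\},\qquad D_k=\sum_{t\in B_k}w_t\xi_{j,t}.$$
Given the chain, $D_k$ is $\mathcal G_{k2^j}$-measurable and has mean zero given $\mathcal G_{(k-2)2^j}$. The even and the odd $k$ thus give two martingales.

For $t\in B_k$, let $z_{j,t}=\xi_{j,t}^2+\mathsf E[\xi_{j,t}^2\mid\mathcal G_{(k-2)2^j}]$. Apply the Cauchy–Schwarz inequality, and then part (i) to the sequences $z_j$ and $1_{B_k}$. W.p.a.1, all of these martingales satisfy
$$[M]+\langle M\rangle\le\Big(\max_k\sum_{t\in B_k}|w_t|\Big)\sum_t|w_t|z_{j,t}\le\lambda_n^22^{j\beta}|z_j|_{1/\beta}.$$
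By (B.2) with $r=2/\beta$, we have $\mathsf E|z_j|_{1/\beta}\le Cn^\beta2^{-ja(\beta-2/p)}$. Since $J=O(\log n)$, Markov's inequality shows that, w.p.a.1, for all $j$ and $f$,
$$[M]+\langle M\rangle\le y_j:=\lambda_n^2(\log n)^2n^\beta2^{j(\beta-a\beta+2a/p)}.$$
By (A.2) and a union bound, w.p.a.1 each martingale is at most $C\sqrt{y_j\log n}$ in absolute value. The sequence $y_j$ is monotone, with $y_0=n^{\beta+o(1)}$ and $y_J=n^{2\beta-2\kappa_\beta+o(1)}$. Summing over $j$ proves (ii).

(iii) Use the same blocks with $v_t$ in place of $w_t$. Orthogonality and (B.2) give
$$\Big\|\sum_tv_t\xi_{j,t}\Big\|_2\le C\sqrt n\,2^{j(1-a+2a/p)/2},\qquad \Big\|\sum_tv_t\zeta_{J,t}\Big\|_1\le Cn^{1-\kappa_1}.$$
If $1-a+2a/p>0$, the first bounds sum geometrically to $O(n^{1-\kappa_1})$. Otherwise their sum is $O(\sqrt n\log n)$. ∎

**Lemma B.2.** *Let Assumptions 1 and 2(ii) hold, and let $h'$ be $h$ or $1$. Let $f$ range over a polynomial family of functions, each bounded by $C/h'$ and supported in an interval of length $2h'$. For $d_t=e_t$ and for $d_t\equiv1$,*
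$$\max_f\Big|\sum_t\{f(X_t)-\mathsf Pf(X_{t-1})\}d_t\Big|=O_P\big(\sqrt{u(n)\log n/h}\big).$$

**Proof.** By covering, Assumption 1(ii) also holds with $h$ replaced by $1$. Put $w_t=\mathsf P|f|(X_{t-1})$. The second inequality in (A.4), applied to $h'|f(X_t)|/C$, gives
$$\max_f\sum_tw_t\le2\max_f\sum_t|f(X_t)|+O_P(\log n/h')=O_P(u(n)).$$

We claim that $\max_f\sum_tw_te_t^2=O_P(u(n))$ as well. Take $v=n^\tau$ with $0<\tau<\min(\beta/2,\kappa_\beta)$, and put $e_t'=\{e_t^2\wedge v-\mathsf E(e_t^2\wedge v)\}/v$. Then $\{e'_t\}\in\mathcal E$ and
$$e_t^2\le1+ve_t'+e_t^21\{e_t^2>v\}.$$
The middle term contributes $o_P(u(n))$ by Lemma B.1(ii). The last term has $L^{1/\beta}$ norm at most $v^{1-p\beta/2}$, which is a negative power of $n$. It therefore contributes $o_P(u(n))$ by Lemma B.1(i). This proves the claim.

Given the errors, the sum in the lemma is a martingale. Uniformly in $f$, its increments are $O_P(n^{1/p}/h)$, and its predictable variation is at most $Ch^{-1}\sum_tw_td_t^2=O_P(u(n)/h)$. By (A.3) and a union bound, the maximum is
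$$O_P\big(\sqrt{u(n)\log n/h}+n^{1/p}h^{-1}\log n\big).$$
The second term is negligible because $u(n)h=n^{\varepsilon_0+o(1)}$ and $2/p<\varepsilon_0$. ∎

Assumption 3 implies Assumptions 1 and 2 with $\varepsilon_0=4\beta/5$, and gives $\sqrt{n^\beta\log n/h}=n^\beta r_n$. Let $\bar e_j$ be the mean of the errors over the visits to $I_j$. Lemmas B.1(ii) and B.2, with $f=1_{I_j}$, then give
$$\max_{|j|\le n}n_j|\bar e_j|=O_P(n^\beta r_n+n^{\beta-\kappa_\beta+\delta})\quad\text{for every }\delta>0.\tag{B.3}$$

**Lemma B.3.** *Under Assumption 3, uniformly over the active cells,*
$$\epsilon_j:=\sup_{x\in I_j}|\hat m(x)-m(x)-\bar e_j|=O_P(r_n)\,n^\beta/n_j .$$

**Proof.** By (2.1), all visited cells lie in $[-n,n]$ w.p.a.1. For $x\in I_j$, define
$$f_x^0(y)=K_h(y-x)-1_{I_j}(y),\qquad f_x^1(y)=K_h(y-x)(y-x)/h .$$
Each such $f$ has integral zero, satisfies $\int|f|\le2$, and is supported in an interval of length $3$. By (2.2), $\sup|\mathsf P^kf|\le C/k$.

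Let $d_t=e_t$ or $d_t\equiv1$, and condition on the errors. Expanding the square and using the Markov property gives
$$\begin{aligned}\mathsf E\Big[\Big(\sum_{s=t}^nd_s\mathsf Pf(X_{s-1})\Big)^2\Bigm|\mathcal F_{t-1}\Big]&\le C\sum_{s=t}^n(s-t+1)^{\beta-1}\sum_{k=0}^{n-s}\frac{|d_sd_{s+k}|}{k+1}\\&\le C(\log n)^2|d|_{2/\beta}^2 .\end{aligned}$$
The last step uses (B.1) and the Cauchy–Schwarz inequality for each $k$.

Since $|d|_{2/\beta}=O_P(n^{\beta/2})$, Lemma A.1 bounds $\sum_td_t\mathsf Pf(X_{t-1})$ by $O_P(n^{\beta/2}\log^2n)$, uniformly over $x\in n^{-4}\mathbb Z\cap[-n,n]$. Rounding $x$ down to this grid preserves its cell and changes $\sum_tf(X_t)d_t$ by $O_P(1/n)$. Together with Lemma B.2, this yields
$$\sup_{|x|\le n}\Big|\sum_tf_x^i(X_t)d_t\Big|=O_P(n^\beta r_n),\qquad i=0,1.\tag{B.4}$$

Write $S(x)=\sum_tK_h(X_t-x)$. By (B.4), $S(x)=n_j+O_P(n^\beta r_n)$, so w.p.a.1 $S(x)\ge n_j/2$ on all active cells. On those cells, (B.3) gives $\max_j|\bar e_j|=o_P(1)$. Hence (B.4) and Taylor's formula give
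$$\sum_tK_h(X_t-x)(e_t-\bar e_j)=O_P(n^\beta r_n),$$
$$\sum_tK_h(X_t-x)\{m(X_t)-m(x)\}=O_P(hn^\beta r_n)+O(h^2S(x)).$$
Divide by $S(x)$ and use $\max_jn_j=O_P(n^\beta)$. ∎

The next lemma shows that an iterated trimmed mean concentrates at nearly the root rate as soon as one mixing coefficient is small. Its center need not be the mean.

**Lemma B.4.** *Let $b\ge1280$ be divisible by four. Let $\{W_k\}$ be strictly stationary, with $\mathsf EW_1^2\le1$ and mixing coefficient $\alpha_W(1)\le1/b$. For each $Q\ge0$, there is a constant $c$ such that*
$$\Pr\big\{|H_{Q+1}(W_1,\dots,W_{b^{Q+1}})-c|>3(80/\sqrt b)^Q\big\}\le80/b .$$

**Proof.** Put $\delta_i=3(80/\sqrt b)^i$ and $H_0(w)=w$. We show by induction that $\Pr\{|H_i-c_i|>\delta_i\}\le1/8$ for some constant $c_i$. For $i=0$, take $c_0=0$ and use Chebyshev's inequality.

Let $Z_1,\dots,Z_b$ be the values of $H_i$ on consecutive groups. The fraction of them in any Borel set has variance at most $1/(4b)+\alpha_W(1)\le5/(4b)$. Thus, except with probability $80/b$, at most a quarter of them lie outside $[c_i-\delta_i,c_i+\delta_i]$. In that case
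$$H_1(Z)=H_1(Z')\in[c_i-\delta_i,c_i+\delta_i],\tag{B.5}$$
where $Z_k'$ is $Z_k$ clipped to this interval.

Let $F$ be the distribution function of $Z_1'$, and let $F_b$ be the empirical distribution function of $Z'$. Then $H_1(Z')=2\int_{1/4}^{3/4}F_b^{-1}$. Put $c_{i+1}=2\int_{1/4}^{3/4}F^{-1}$. Since $\int_0^1|F_b^{-1}-F^{-1}|=\int_{\mathbb R}|F_b-F|$,
$$\mathsf E|H_1(Z')-c_{i+1}|\le4\delta_i\sqrt{5/(4b)}\le5\delta_i/\sqrt b .$$
Therefore $\Pr\{|H_{i+1}-c_{i+1}|>\delta_{i+1}\}\le1/16+80/b\le1/8$, which completes the induction. The lemma is (B.5) with $i=Q$. ∎

Translation invariance of the walk makes the center the same in every cell.

**Lemma B.5.** *Let Assumption 3 hold, and define $\theta_j$ by (4.1) with $e_t$ in place of $\hat e_t$. There are constants $c_n$, depending on the laws of the walk and the errors, such that w.p.a.1 $|\theta_j-c_n|\le r_n$ for every active cell.*

**Proof.** Let $X'$ be an independent copy of the walk started in $[0,1)$. Let $0=\sigma_0<\sigma_1<\cdots$ be its visit times to $[0,1)$, which are finite by recurrence. The transition kernel of $\{X'_{\sigma_i}\}$ dominates $\phi_*$ times Lebesgue measure on $[0,1)$. Hence it has a stationary law $\nu$ with $\nu(dy)\ge\phi_*dy$. From any starting point, its $g$-step law is within $(1-\phi_*)^g$ of $\nu$ in total variation.

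Start $X'$ from $\nu$ and put $W_k=e_{\sigma_{kg}}$. The gaps $\sigma_{i+1}-\sigma_i$ are stationary and independent of the stationary errors, so $\{W_k\}$ is stationary.

Take $E\in\sigma(W_1,\dots,W_k)$ and $F\in\sigma(W_{k+1},\dots)$. Given $X'$, the covariance of their indicators is at most $\alpha(g)$ in absolute value. Also, $\Pr(E\mid X')$ depends only on the path up to $\sigma_{kg}$. By stationarity of the errors, $\Pr(F\mid X')$ depends only on the gaps after $\sigma_{(k+1)g}$. The strong Markov property therefore gives, for large $n$,
$$\alpha_W(1)\le Ag^{-a}+(1-\phi_*)^g\le1/b .$$

Let $c_n$ be the constant of Lemma B.4, and note that $3(80/\sqrt b)^Q=n^{-17\beta/40+o(1)}=o(r_n)$. Define
$$q_t(y)=\Pr\big\{|H_{Q+1}(e_{t+\sigma_g},e_{t+\sigma_{2g}},\dots,e_{t+\sigma_G})-c_n|>r_n\bigm|X_0'=y,\ \{e_s\}\big\}$$
and $\bar q_t=\int_0^1q_t(y)\,dy$. Lemma B.4 gives $\mathsf E\bar q_t\le80/(\phi_*b)$. Since $0\le\bar q_t\le1$,
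$$|\bar q|_{1/\beta}\le\Big(\sum_t\bar q_t\Big)^\beta=O_P\big((n/b)^\beta\big).\tag{B.6}$$

Now condition on the errors and fix $|j|\le n$. Continue the walk beyond time $n$, so that all visit times $t_i$ to $I_j$ are defined. Put
$$\chi_i=1\big\{t_i\le n,\ |H_{Q+1}(e_{t_{i+g}},\dots,e_{t_{i+G}})-c_n|>r_n\big\}.$$
This variable is $\mathcal F_{t_{i+G}}$-measurable. By translation invariance, its mean given $\mathcal F_{t_i}$ is $\bar\chi_i=1\{t_i\le n\}q_{t_i}(X_{t_i}-j)$.

Apply (A.4) to each residue class of $i$ modulo $G$. Convexity then gives $\mathsf E\exp\{G^{-1}\sum_i(\chi_i-2\bar\chi_i)\}\le1$. Hence, w.p.a.1, for all $|j|\le n$,
$$\sum_i\chi_i\le3G\log n+2\sum_t1_{I_j}(X_t)q_t(X_t-j).$$
In the last sum, the terms from time $t$ onward have conditional mean, given $\mathcal F_t$, at most $1+C\sum_{s=t+1}^n(s-t)^{\beta-1}\bar q_s$. Lemma A.1, (B.1) and (B.6) yield
$$\max_{|j|\le n}\sum_i\chi_i=O_P\big(G\log n+(n/b)^\beta\log^2n\big)=o_P(n^\beta/\log n),$$
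because $G\le2n^{9\beta/10}$ and $b$ exceeds every power of $\log n$.

In an active cell, the median is taken over at least $n^\beta/\log n-G$ terms. W.p.a.1, in every active cell more than half of them lie within $r_n$ of $c_n$. ∎

**Proof of Theorem 3.1.** Rounding $x$ to the grid $n^{-4}\mathbb Z$ changes $\sum_tL_h(X_t-x)e_t$ by at most $Cn^{-4}h^{-2}\sum_t|e_t|=O_P(1/n)$. For $f=L_h(\cdot-x)$ with $x$ on the grid, split the sum as in Wu and Mielniczuk (2002):
$$\sum_tf(X_t)e_t=\sum_t\{f(X_t)-\mathsf Pf(X_{t-1})\}e_t+\sum_t\mathsf Pf(X_{t-1})e_t .$$
Apply Lemma B.2 to the first sum and Lemma B.1(ii) to the second. Since $\varepsilon_0<\beta$, we have $n^{\beta/2+o(1)}=o(\sqrt{u(n)/h})$. Division by $N(n)$ gives (3.1). ∎

**Proof of Theorem 3.2.** The construction is a variant of the renewal reward processes of Taqqu and Levy (1986). Let $\{\Lambda_s,s\in\mathbb Z\}$ be i.i.d., with
$$\Pr(\Lambda=k)=c_1k^{-2-a}(\log k)^{-2},\qquad k\ge2,$$
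and the remaining mass at $1$. Choose $c_1>0$ so that $\mathsf E[\Lambda^{1+a};\Lambda\ge2]\le1/2$. Let $\{\omega_s\}$ be independent fair signs, independent of the lengths $\Lambda_s$.

Pulse $s$ covers the times $s,\dots,s+\Lambda_s-1$. Each time is covered by at least one pulse, and almost surely by finitely many. Set
$$e_t=\tfrac12\omega_s\Lambda_s^{a/p},$$
where $s$ is the longest pulse covering $t$, with ties resolved in favor of the earliest.

This sequence is stationary and symmetric, and $\mathsf E|e_t|^p\le2^{-p}\mathsf E\Lambda^{1+a}\le1$. Some pulse with $s\le0$ reaches time $k\ge1$ with probability at most $\mathsf E(\Lambda-k)_+\le k^{-a}/2$. The coupling bound gives $\alpha(k)\le k^{-a}$, so $\{e_t\}\in\mathcal E$.

Put $\eta=\min(\delta,1)/2$ and $\ell=\lceil n^{(1-\eta)/(1+a)}\rceil$. Call a pulse long if its length is at least $\ell$. This has probability of order $\ell^{-1-a}(\log\ell)^{-2}$. Let $s\ge1$ be the first long pulse, and let $B$ be the set of times it covers. W.p.a.1, $s\le n^{1-\eta/2}$ and $|B|\le\ell\log\ell$.

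A long pulse starting at a nonpositive time reaches time $1$ with probability at most $\mathsf E[\Lambda;\Lambda\ge\ell]\to0$. Another long pulse starts in $(s,s+\ell\log\ell]$ with probability $O(\ell^{-a})$. So w.p.a.1 no other long pulse meets $B$. Then $e_t=\frac12\omega_s|B|^{a/p}$ on $B$, and the errors outside $B$ do not involve $\omega_s$.

Let $U=[\min_BX_t-1,\max_BX_t+1]$. Since $B$ is independent of the walk, (2.1) gives $|U|=O_P(|B|^{1-\beta})$. It also gives $U\subset[-T_n,T_n]$ w.p.a.1, because $B\subset[1,2n^{1-\eta/2}]$. Now
$$\int_U\sum_{t\in B}L_h(X_t-x)\,dx=|B|\int L .$$
Hence some $x_*\in U$, determined by the walk and the lengths, satisfies
$$\Big|\sum_{t\in B}L_h(X_t-x_*)\Big|\ge\frac{|B|}{|U|}\Big|\int L\Big| .$$

We can thus write $\sum_tL_h(X_t-x_*)e_t=R+\omega_sD$, where $R$ and $D$ do not involve $\omega_s$, and
$$|D|^{-1}=O_P(\ell^{-\beta-a/p})=O_P\big(n^{-(1-\eta)(\beta-\kappa_\beta)}\big).$$
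Here we used $\beta-\kappa_\beta=(\beta+a/p)/(1+a)$. Given everything except $\omega_s$, we have $|R+\omega_sD|\ge|D|$ with probability at least $1/2$. Since $N(n)=O_P(n^\beta)$ and $\eta(\beta-\kappa_\beta)<\delta$, the theorem follows. ∎

**Proof of Theorem 4.1.** By (2.3), w.p.a.1 all cells meeting $[-T_n,T_n]$ are active, and $n^\beta/n_j=O_P(1)$ uniformly over them. Lemma B.3 and (B.3) give (i).

For (ii), take $B$ and $U$ from the preceding proof. We have
$$\int_U\sum_{t\in B}K_h(X_t-x)\,dx=|B|,\qquad \int_U\sum_tK_h(X_t-x)\,dx\le(|U|+4)\max_jn_j .$$
At some $x_*\in U$, therefore, $\hat m(x_*)$ is defined and gives the observations in $B$ total weight at least $|B|/\{(|U|+4)\max_jn_j\}$. By (2.3), $\hat m(x_*)-m(x_*)=R+\omega_sD$ with $|D|^{-1}=O_P(n^\beta\ell^{-\beta-a/p})$. The same sign argument completes the proof. ∎

**Proof of Theorem 4.2.** *Part (i).* It suffices to treat the two terms of $\rho_n$ separately.

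For $r_n$, take i.i.d. centered Gaussian errors with $\|e_t\|_p=1$. Let $\varphi\ge0$ be smooth, supported in $[0,1]$, with maximum $1$. Put $m_0=0$ and
$$m_i(x)=c_2h^2\varphi(x/h-i+1),\qquad 1\le i\le R=\lfloor1/h\rfloor .$$
For small $c_2$, these functions belong to $\mathcal M$. Their pairwise uniform distances on $[0,1]$ equal $c_2r_n$. By (2.2), the Kullback–Leibler divergence of the law under $m_i$ from that under $m_0$ is at most
$$C\sum_t\mathsf Em_i(X_t)^2\le Cc_2^2h^5n^\beta=Cc_2^2\log n\le\tfrac1{10}\log R,$$
again for small $c_2$. Under this bound, Tsybakov (2009, Theorem 2.5) shows that every estimator errs by at least $c_2r_n/2$ under some $m_i$, with probability at least $4/5-o(1)$.

For $n^{-\kappa_1}$, we adapt the two-point argument for heavy-tailed means of Devroye et al. (2016). Let $\ell=\lfloor n^{1/(1+a)}\rfloor$, and mark each integer independently with probability $1/(8n)$. Let $Z_t$ indicate that $(t-\ell,t]$ contains a mark. Put
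$$\mu=\mathsf EZ_t\asymp\ell/n,\qquad e_t=\frac{Z_t-\mu}{2\mu^{1/p}},\qquad d=\tfrac12\mu^{1-1/p}\asymp n^{-\kappa_1}.$$
Then $\mathsf Ee_t=0$ and $\|e_t\|_p\le1$. For $k\ge\ell$ we have $\alpha(k)=0$. For $k<\ell$, the coupling bound gives $\alpha(k)\le\ell/(4n)\le\ell^{-a}\le k^{-a}$. Hence both $\{e_t\}$ and $\{-e_t\}$ belong to $\mathcal E$.

With probability at least $3/4$, independently of the walk, $Z_1=\dots=Z_n=0$. On this event, the models $(m\equiv d,\{e_t\})$ and $(m\equiv-d,\{-e_t\})$ both give $Y_1=\dots=Y_n=0$. The two probabilities of an error of at least $d$ therefore sum to at least $3/4$. This proves (i).

*Parts (ii) and (iii).* The median and the maps $H_i$ are monotone and commute with the addition of a constant. They are therefore 1-Lipschitz in the maximum norm. When $X_t\in I_j$, we have $|\hat e_t-(e_t-\bar e_j)|\le\epsilon_j$, and so
$$|\hat\theta_j-(\theta_j-\bar e_j)|\le\epsilon_j .$$
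The cell mean $\bar e_j$ thus cancels in $\check m$. Lemmas B.3 and B.5 give, w.p.a.1 and uniformly over active cells,
$$\sup_{x\in I_j}|\check m(x)-m(x)-c_n|\le2\epsilon_j+r_n=O_P(r_n)\,n^\beta/n_j.\tag{B.7}$$
By (2.3), $\check m-m-c_n=O_P(r_n)$ uniformly on $[-T_n,T_n]$. Since $\tilde m-\check m$ is constant there w.p.a.1, (iii) follows.

By (2.1), the walk visits $O_P(n^{1-\beta})$ cells, so $|\mathcal A|=n-O_P(n/\log n)$. Summing (B.7) over the visits to active cells gives
$$\sum_{t\in\mathcal A}|\check m(X_t)-m(X_t)-c_n|=O_P(nr_n).$$
The set $\mathcal A$ depends only on the walk, so Lemma B.1(iii) applies to $\sum_{t\in\mathcal A}e_t$. Hence
$$\frac1{|\mathcal A|}\sum_{t\in\mathcal A}\big(Y_t-\check m(X_t)\big)=-c_n+O_P\big(r_n+n^{-1/2}\log n+n^{-\kappa_1}\big).$$
Adding this to $\check m$ proves (ii). ∎

**Proof of Theorem 4.3.** Put $d=3n^{-a/2-\delta}$, $m_0=0$ and $m_1(x)=d\sin(x/T_n)$. For large $n$, both functions belong to $\mathcal M$. Their values of $m(T_n)-m(0)$ differ by more than $2n^{-a/2-\delta}$. It suffices to show that the divergence between the two laws tends to zero.

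Let $v_t=m_1(X_t)$ for $1\le t\le n$, and $v_t=0$ otherwise. Let $\hat v$ be its Fourier series, and let $\Sigma$ be the covariance matrix of $(e_1,\dots,e_n)$. The divergence is $\frac12\mathsf E[v^\top\Sigma^{-1}v]$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\begin{aligned}v^\top\Sigma^{-1}v=\sup_{z\ne0}\frac{(z^\top v)^2}{z^\top\Sigma z}&\le C\int_{-\pi}^\pi|\hat v(\lambda)|^2|\lambda|^{1-a}d\lambda\\&\le C\sum_{k\ge1}k^{a-2}\sum_{t\in\mathbb Z}(v_{t+k}-v_t)^2 .\end{aligned}$$
The last step uses $|\lambda|^{1-a}\le C\sum_{k\le\pi/|\lambda|}k^{a-2}|e^{ik\lambda}-1|^2$.

For $1\le t<t+k\le n$,
$$\mathsf E(v_{t+k}-v_t)^2\le2d^2|1-\psi(1/T_n)^k|\le Cd^2kT_n^{-\gamma}=d^2kn^{-1+o(1)} .$$
At most $2\min(k,n)$ other terms are nonzero, and each is at most $d^2$. The divergence is therefore at most
$$d^2n^{o(1)}\sum_{k\ge1}k^{a-2}\min(k,n)=d^2n^{a+o(1)}\to0 .\qquad∎$$
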